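# Causal Forests Need Very Little Honesty: Valid Inference after Local Centring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence intervals for causal forests rest on honesty: the outcomes that populate the leaves must not influence the splits. Local centring on the same sample violates this requirement, whether it uses out-of-bag predictions or cross-fitting. This paper shows that inference survives. First, a subsampled forest remains asymptotically normal at most covariate values when an inverse-polylogarithmic share of its splits is chosen adversarially from the full sample. In particular, only the last $O(\log\log N)$ levels of a regular tree need to be honest. Second, for continuous outcomes, the splitting criterion of the generalized random forest (*grf*) keeps the effect of local centring within this share. This yields a central limit theorem for the locally centred *grf*, with valid weights-based, jackknife and half-sampling standard errors. The centring may be out-of-bag or cross-fitted, may use arbitrary bounded learners, and may converge more slowly than the forest. The form of the criterion matters: for another splitting rule, normality fails even with cross-fitted nuisance estimates whose error is exponentially small.

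## 1 Introduction

Causal forests are widely used to estimate how treatment effects vary with covariates. A main reason is that they come with confidence intervals. The theory behind these intervals is due to Wager and Athey (2018, WA18) and Athey, Tibshirani, and Wager (2019, ATW19). It requires each tree to place its splits with one subsample and to populate its leaves with another.

In applications, the forest is preceded by *local centring*. Predictions of the outcome and the treatment are subtracted from their observed values, and the trees are grown on the residuals. Lechner and Mareckova (2024, LM24) find this step decisive for bias. They point out that the *grf* software centres with out-of-bag predictions, which do not provide the separation that the theory assumes, and they recommend $K$-fold cross-fitting. Their own asymptotic results abstract from centring.

The difficulty, however, affects cross-fitting as well. Each residual that places a split contains a prediction computed from other observations, including those that populate the leaves. The tree is therefore not honest. A small prediction error does not settle the matter, because it can change the first split and with it the whole tree.

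This paper makes two contributions. The first is a central limit theorem for forests with dishonest splits (Theorem 1). Such splits may lie anywhere in the tree and may depend on all outcomes. Only their number is restricted.

The second is a guarantee for the locally centred *grf* (Theorem 2). Centring may control the splits of large nodes, but there are few large nodes. Small nodes are numerous, but centring rarely changes their splits. We turn this observation into a bound on the number of dishonest splits.

The guarantees hold at most covariate values, in a sense defined below. They imply that the share of the population whose effect is covered converges to the nominal level. Proposition 1 shows that Theorem 1 cannot be strengthened to every covariate value.

Section 2 reviews earlier work. Section 3 introduces the causal framework. Section 4 states the results, and Section 5 concludes. Appendix A contains the proofs.

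## 2 Review of forest-based inference

### 2.1 Honest and adaptive forests

Athey and Imbens (2016) introduce honest causal trees. WA18 prove pointwise normality of honest forests with subsamples of size $N^\beta$, $\beta<1$. ATW19 extend this result to local moment conditions. They also propose local centring, following Robinson (1988). Their theorem concerns independent observations, which residuals from a first stage on the same sample are not.

Without honesty, Wager and Walther (2015) bound leaf averages uniformly over all trees. The logarithmic loss in such bounds gives rates but no normal approximation. Cattaneo, Klusowski, and Tian (2022) document pointwise failures of adaptive trees, and Hou and Fernández-Loría (2025) study the cost of honesty. Some restriction on the resampling is needed: with one covariate, Chetverikov, Shaikh, and Wilhelm (2026) prove inconsistency of deep forests grown on full bootstrap samples.

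### 2.2 Estimated nuisance functions

Chernozhukov et al. (2018) combine orthogonal scores with cross-fitting. Oprescu, Syrgkanis, and Wu (2019) design a different forest whose nuisance estimation preserves honesty. Ritzwoller and Syrgkanis (2024) obtain simultaneous inference with estimated nuisance functions and honest forest weights.

Chen, Syrgkanis, and Austern (2022) avoid sample splitting for finite-dimensional parameters by assuming stability. They verify it for bagging with bags of size $o(\sqrt N)$. Soloff, Barber, and Willett (2024) give general stability bounds for bagging. Wager, Du, Taylor, and Tibshirani (2016) use out-of-bag predictions for regression adjustment in experiments.

These results control the effect of a first stage on a *score*. To our knowledge, no earlier central limit theorem allows a first stage fitted on the same sample to affect the *splits* of a deep greedy forest.

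### 2.3 Origins of the techniques

We bound overfitting by description length, as in adaptive data analysis (Dwork et al., 2015). We approximate an ensemble by a small random subensemble, which is Maurey's argument as used by Schapire, Freund, Bartlett, and Lee (1998). The variance lower bound uses the potential nearest neighbours of Lin and Jeon (2006). Lemma 2 is a Rademacher–Menshov argument.

## 3 Causal framework

### 3.1 The potential outcome model

We observe $N$ i.i.d. copies $O_i=(X_i,D_i,Y_i)$ of covariates $X\in[0,1]^p$, a treatment $D\in\{0,1\}$ and an outcome $Y=Y^D$. The dimension $p$ is fixed. The parameter of interest is the individualized average treatment effect (IATE),
$$\theta(x)=E(Y^1-Y^0\mid X=x).$$
Let $e(x)=P(D=1\mid X=x)$ and $\mu(x)=E(Y\mid X=x)$, and let $P_X$ be the distribution of $X$.

### 3.2 Identifying and regularity assumptions

**ASSUMPTION 1.**

(a) $(Y^0,Y^1)$ is independent of $D$ given $X$, and $e$ is bounded away from 0 and 1.

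(b) $X$ has a density with values in $[c_-,c_+]\subset(0,\infty)$.

(c) $Y$ is bounded and has a uniformly bounded density given $(X,D)$.

(d) $\theta$ is Lipschitz, and $e$ is Hölder continuous with some positive exponent.

No smoothness of $\mu$ is imposed. With $v_i=D_i-e(X_i)$ and $\varepsilon_i=Y_i-E(Y_i\mid X_i,D_i)$, part (a) gives
$$Y_i-\mu(X_i)=v_i\,\theta(X_i)+\varepsilon_i. \tag{1}$$

## 4 Estimation and inference

Fix $\beta\in(0,1)$ and put
$$s=\lfloor N^\beta\rfloor,\qquad h=s/N,\qquad L=\log N,\qquad c=18p+45.$$
The exponent $c$ has not been optimized. The symbol $\mathcal D$ denotes the full sample together with any randomness used in a first stage.

### 4.1 Forests with dishonest splits

Each tree draws a seed and two disjoint, uniformly random index sets of size $s$, independently of $\mathcal D$. These are the split-construction set $J$ and the leaf-populating set $I$. The seed is independent of both.

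The tree partitions $[0,1]^p$ recursively into boxes. At each node, it decides either to stop or to split one axis at a threshold. The thresholds come from a list of at most $N^2$ values per axis that depends only on the covariates. This allows observed values and their midpoints.

The partition may be *any* measurable function of $\mathcal D$, $J$ and the seed. It may thus use all outcomes, but it may not use the knowledge of which observations outside $J$ were drawn into $I$.

Let $R(x)$ be the leaf containing $x$. The tree weights are
$$w_i(x)=\frac{\mathbb 1\{i\in I,\ X_i\in R(x)\}}{\#\{j\in I: X_j\in R(x)\}},\qquad 0/0=0.$$
The forest weights $W_i(x)$ average these over $B$ trees that are i.i.d. given $\mathcal D$. The value $B=\infty$ is allowed.

**DEFINITION 1.** An *honest rule* assigns a decision to every possible node. It uses only the path to that node, the covariates, the set $J$, the observations $(O_i)_{i\in J}$ and the seed. Relative to such a rule, a node of a tree is *dishonest* if the tree's decision there differs from the rule's.

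The rule is a device for the analysis and may involve the true data generating process.

**DEFINITION 2.** A statistic $t(x)$ is *normal at most points* if, for every $u\in\mathbb R$ and every sequence of nonrandom Borel sets $A_N$,
$$P_X\{x\in A_N: t(x)\le u\}-\Phi(u)P_X(A_N)\overset{p}{\longrightarrow}0.$$

Taking $A_N=[0,1]^p$ shows that the realized share of points with $|t(x)|\le z$ converges to $2\Phi(z)-1$. The definition also implies
$$\int\sup_u\big|P(t(x)\le u)-\Phi(u)\big|\,dP_X(x)\longrightarrow0.$$
To see this, take expectations for $A_N=\{x:P(t(x)\le u)>\Phi(u)\}$ and its complement, and use a finite grid of values $u$. Hence the usual pointwise normal approximation holds outside a set of vanishing probability.

**THEOREM 1.** *Let Assumption 1(b) hold, and suppose that*

*(i) with probability $1-O(N^{-10})$, a tree has at most $s$ leaves, each containing at most $L^2$ observations from $J$;*

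*(ii) relative to some honest rule, the expected number of dishonest nodes of a tree is at most $s/L^c$;*

*(iii) $B\ge L^c/h$.*

*Let $\xi_i=\xi(O_i)$ be bounded, with $E(\xi_i\mid X_i)=0$ and $\sigma_i^2=\operatorname{Var}(\xi_i\mid X_i)$ bounded away from zero. Then*
$$t(x)=\frac{\sum_iW_i(x)\xi_i}{\big(\sum_iW_i(x)^2\xi_i^2\big)^{1/2}}$$
*is normal at most points.*

The forest need not be close to the one grown by the honest rule. For example, the root of every tree may be dishonest.

### 4.2 Generalized Random Forests with local centring

*First stage.* The residuals are $\tilde Y_i=Y_i-\hat\mu_i$ and $\tilde D_i=D_i-\hat e_i$. Write $\Delta_i^\mu=\hat\mu_i-\mu(X_i)$ and $\delta_\mu^2=N^{-1}\sum_iE(\Delta_i^\mu)^2$. Define $\Delta_i^e$ and $\delta_e$ in the same way.

**ASSUMPTION 2.** Each of $\hat\mu$ and $\hat e$ is obtained in one of two ways from a learner with uniformly bounded predictions.

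- *Cross-fitting.* There is a fixed number $K\ge2$ of folds, chosen independently of the data.
- *Out-of-bag.* The learner is fitted on at most $N^{O(1)}$ bags. The bags and their seeds are independent across fits and of the data. There is a constant $\varrho<1$ such that a bag contains any given index set $A$ with probability at most $\varrho^{|A|}$. The prediction for $i$ averages the fits whose bags omit $i$, and is zero if there are none.

In addition, for some $\gamma>0$,
$$\delta_e+\delta_\mu=O(N^{-\gamma}),\qquad \delta_e(\delta_e+\delta_\mu)=O(N^{-\gamma}\sqrt h). \tag{2}$$

Half-samples and bootstrap samples are admissible bags. The standard error of the forest is of order $\sqrt h$ up to logarithms, so (2) allows first-stage errors of nearly $h^{1/4}$.

As an example, take regression forests with subsamples of size $O(s)$ and at least $1/h$ trees. Their variance is $O(h)$ by Hoeffding's bound for U-statistics. They therefore satisfy (2) whenever their integrated squared bias is $O(h)$, as in the undersmoothed regime of WA18.

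*Splits.* Fix $\alpha\in(0,1/3]$ and an integer $\nu\ge1$. Let $S\subset J$ index the observations in a node. A split into $S_1$ and $S_2$ is *admissible* if each part contains at least $\alpha|S|$ observations, including at least $\nu$ from each treatment group.

Each node draws its candidate axes independently, from a seed indexed by its left–right address. For each axis, the probability of being the only candidate is at least $\pi>0$.

Let $d_i$ and $y_i$ be $\tilde D_i$ and $\tilde Y_i$ minus their means over $S$. The pseudo-outcomes of ATW19 are, up to a common factor,
$$\rho_i=d_i(y_i-\hat\theta_Sd_i),\qquad \hat\theta_S=\sum_Sd_iy_i\Big/\sum_Sd_i^2.$$
Among admissible splits on candidate axes, the tree maximizes
$$\frac1{|S_1|}\Big(\sum_{S_1}\rho_i\Big)^2+\frac1{|S_2|}\Big(\sum_{S_2}\rho_i\Big)^2. \tag{3}$$
The threshold is the largest coordinate in the left part. Ties are broken by a fixed ordering of axes and thresholds. The node is a leaf if no such split exists.

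*Estimation.* Suppress $x$, and let $\bar D$ and $\bar Y$ be the means of the residuals under the normalized weights $W_i/\sum_jW_j$. The estimator and the estimated scores are
$$\hat\theta=\frac1{\hat Q}\sum_iW_i(\tilde D_i-\bar D)(\tilde Y_i-\bar Y),\qquad \hat Q=\sum_iW_i(\tilde D_i-\bar D)^2,$$
$$\hat\psi_i=(\tilde D_i-\bar D)\big\{\tilde Y_i-\bar Y-\hat\theta(\tilde D_i-\bar D)\big\}.$$

*Inference.* Let $\Psi=\sum_iw_i\hat\psi_i$ be the score of one further tree. A star denotes moments over this tree's randomization alone. The standard error is $\widehat{se}=\hat V^{1/2}/\hat Q$, where $\hat V$ is one of
$$\hat V_w=\sum_iW_i^2\hat\psi_i^2,\qquad \hat V_{IJ}=\sum_i\operatorname{Cov}_*\big(\Psi,\mathbb 1\{i\in J\cup I\}\big)^2,\qquad \hat V_{HS}=\operatorname{Var}_HE_*(\Psi\mid J\cup I\subset H).$$
In the last expression, $N$ is even and $H$ is a uniformly random half-sample. The first estimator is weights-based. The other two are the many-tree limits of the infinitesimal jackknife of WA18 and the bootstrap of little bags of ATW19. None of them refits the first stage.

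Finally, define the locally averaged effect and a bias exponent by
$$\theta_W(x)=\frac{\sum_iW_i(x)v_i^2\theta(X_i)}{\sum_iW_i(x)v_i^2},\qquad \kappa=\frac{\pi\alpha_0(2-\alpha_0)}{\log(1/\alpha)},\qquad \alpha_0=\frac{\alpha c_-}{c_+}.$$

**THEOREM 2.** *Let Assumptions 1 and 2 hold, let $B\ge L^c/h$, and use any of the three standard errors.*

*(a) For every $\beta\in(0,1)$, the statistic $\{\hat\theta(x)-\theta_W(x)\}/\widehat{se}(x)$ is normal at most points.*

*(b) If $\beta>1/(1+\kappa)$, so is $\{\hat\theta(x)-\theta(x)\}/\widehat{se}(x)$. In particular, for $z>0$,*
$$P_X\big\{x:|\hat\theta(x)-\theta(x)|\le z\,\widehat{se}(x)\big\}\overset{p}{\longrightarrow}2\Phi(z)-1.$$

*(c) Both statements remain true if, in nodes with $|S|>L^{c+2}$, the admissible split on a candidate axis is selected by an arbitrary function of $\mathcal D$, $J$, the path to the node and its candidate axes.*

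For uniform covariates, the range in (b) contains that of WA18 and ATW19. Their range is obtained by replacing $\alpha(2-\alpha)$ with the smaller number $-\log(1-\alpha)$.

Below a node of size $L^{c+2}$, there are only $O(\log\log N)$ levels. Part (c) allows all earlier splits to be selected with the full sample.

### 4.3 Limits of the guarantees

The theory of honest forests does not depend on the splitting criterion. The next result shows that this generality is lost under centring. It also marks the limits of Theorem 1.

**PROPOSITION 1.** *Let $p=1$ and $B=\infty$. Let $X\sim U[0,1]$, $D\sim\text{Bernoulli}(1/2)$ and $Y\sim U[-1,1]$ be independent, and put $\xi=(D-1/2)Y$.*

*(a) There are trees satisfying condition (i) of Theorem 1, with one dishonest node each, for which $P(t(1/2)\le0)\to1/3$.*

*(b) There are such trees with $O(s/L^{3/2})$ dishonest nodes for which $t$ is not normal at most points. Hence $s/L^c$ cannot be replaced by $o(s)$.*

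*(c) There are cross-fitted predictions with errors at most $2^{-N}$, and trees satisfying (i) whose splits use only $(X_i,\tilde D_i,\tilde Y_i)_{i\in J}$, for which $\hat Q(\hat\theta-\theta)/\hat V_w^{1/2}$ is not normal at most points.*

### 4.4 Overview

Table 1 compares the guarantees.

**Table 1: Asymptotic normality of subsampled forests**

| Centring | Splits | Normality | Reference |
|---|---|---|---|
| None, or known functions | Honest, regular, random-split | At each point | WA18, ATW19 |
| Known functions | Up to $s/L^c$ dishonest nodes | Noise term, at most points | Theorem 1 |
| Out-of-bag or cross-fitted | Criterion (3) | At most points | Theorem 2 |
| Cross-fitted | Arbitrary function of the residuals in $J$ | Can fail | Proposition 1 |

## 5 Conclusion

Local centring makes causal forests dishonest, but under the *grf* criterion it does not invalidate their confidence intervals at most points. Under the same rate condition, out-of-bag and cross-fitted centring have the same guarantee. Moreover, almost all levels of a tree can be built with the full sample.

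These results do not contradict the finite-sample biases reported by LM24. Their preferred *grf* variant centres the outcome twice, first by cross-fitting and then out-of-bag. Its advantage may therefore reflect a more accurate first stage rather than better separation of the data. We have not tested this explanation.

Theorem 2 concerns IATEs for a binary treatment and a continuous outcome. Like the theory of ATW19, it uses subsamples of size $N^\beta$ and count-based balance constraints, which differ from the software defaults. It does not cover double centring or the doubly robust aggregation of IATEs into average effects. The logarithmic exponents are too large to guide tuning. These are topics for further research.

## Appendix A: Proofs

### A.1 Notation and preliminary results

Throughout, $N$ is large and $C$ denotes constants that do not depend on $N$. Put $\Lambda=L^{2p+5}$, so that $L^c=\Lambda^9$. The symbol $\circ$ denotes the coordinatewise product. Unless an argument is shown, functions of $x$ are evaluated at an independent draw $X_0\sim P_X$, and probabilities include this draw.

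A quantity is *negligible* if it is $o_P(\sqrt{h/\Lambda})$. It is *small* if it is $O_P(N^{-g})$ for some $g>0$. A small quantity stays small when multiplied by a power of $L$, and becomes negligible when multiplied by $\sqrt h$.

Let $\mathcal N$ be standard normal. Indicators of half-lines can be sandwiched between continuous piecewise linear ramps. Definition 2 is therefore equivalent to
$$\int_{A_N}\{\varphi(t(x))-E\varphi(\mathcal N)\}\,dP_X(x)\overset p\longrightarrow0\quad\text{for all ramps }\varphi\text{ and all }A_N. \tag{A.1}$$
The property implies $t(X_0)=O_P(1)$. It is preserved if $t(X_0)$ is changed by $o_P(1)$, because ramps are bounded and Lipschitz.

We use three standard results.

1. *Relative deviations* (Boucheron et al., 2005, Section 5.1). With probability $1-O(N^{-10})$, the following holds for $T=J$ and $T=J^c$, all boxes $R$ and all $G\subset\{0,1\}$, where $n^*=|T|P(X\in R,D\in G)$:
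$$\big|\#\{i\in T:X_i\in R,\ D_i\in G\}-n^*\big|\le C(\sqrt{n^*L}+L). \tag{A.2}$$

2. *Convex concentration* (Talagrand, 1996). Let $F$ be a convex function of independent, uniformly bounded variables, with Euclidean Lipschitz constant $\ell$. Then $P(|F-EF|>u)\le C\exp\{-u^2/(C\ell^2)\}$.

3. *Normal approximation* (Chen, Goldstein, & Shao, 2011). For independent centred variables $z_i$ with total variance one and 1-Lipschitz $\varphi$, we have $|E\varphi(\sum z_i)-E\varphi(\mathcal N)|\le C\sum E|z_i|^3$.

Call a tree *void* if (A.2) or the event in condition (i) fails. We set the weights of void trees to zero. This changes $W$ by $O_P(N^{-10})$ in $\ell_1$, and bounded tree scores by $O_P(N^{-5})$ in conditional $L^2$. Neither change affects the conclusions. By (A.2), every leaf of a non-void tree satisfies
$$P_X(R)\le2L^2/s. \tag{A.3}$$

Let $\bar w$ be the expectation of $w$ over $I$ alone, and let $\bar W=E(w\mid\mathcal D,X_0)$. For a leaf $R$, let $n_R=\#\{i\notin J:X_i\in R\}$. Let $q_R$ be the probability that $I$ contains at least one of these observations. By symmetry, a non-void tree has
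$$\bar w_i(x)=\frac{q_R}{n_R}\,\mathbb 1\{i\notin J,\ X_i\in R\},\qquad R=R(x).$$

**LEMMA 1.** *Under Assumption 1(b) and condition (i):*

*(a) $\bar w_i\le2h$, $\|\bar w\|_1\le1$ and $\int\bar w_i\,dP_X\le4L^2/N$. The same bounds hold for $\bar W$.*

*(b) With probability tending to one, $\|\bar W\|_1\ge1/(8L)$ and $\|\bar W\|_2^2\ge h/(64L^{p+4})$.*

*(c) $E\|W-\bar W\|_2^2\le1/B$. For vectors $a$ with bounded entries determined by $\mathcal D$, $E\langle W-\bar W,a\rangle^2\le C/B$.*

**Proof:** (a) A union bound gives $q_R\le n_Rs/(N-s)\le2hn_R$. The function $\bar w_i$ is supported on the leaf of $X_i$, so (A.3) bounds its integral.

(b) Leaves of mass below $1/(sL)$ have total mass at most $1/L$. For any other leaf, (A.2) gives $n_R\ge NP_X(R)/2$, and hence
$$q_R\ge1-\exp(-hn_R)\ge1/(4L).$$
By Markov's inequality, with probability $1-O(1/L)$ this inequality holds for $R(X_0)$ with conditional probability at least $1/2$ over the tree. This proves the first bound.

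Define
$$\mathcal H(x,u)=\Big\{x'\in[0,1]^p:\prod_j|x_j'-x_j|\le u\Big\}.$$
Integration shows that its volume is at most $CuL^{p-1}$ for $u\ge1/N$. By (A.3), $\bar W_i(x)>0$ requires $X_i\in\mathcal H(x,2L^2/(c_-s))$. The expected number of such observations is at most $CL^{p+1}/h$. With probability tending to one, there are at most $L^{p+2}/h$. The second bound now follows from Cauchy–Schwarz.

(c) The trees are conditionally i.i.d., and $\|w\|_2\le\|w\|_1\le1$. ∎

Let $\mathbf X$ collect all sample covariates and the sets $J$ of the trees under consideration. A random vector $a$ is *$\lambda$-orthogonal* if there are nonnegative functions $\lambda_i$ of $\mathbf X$ such that $N^{-1}\sum_iE\lambda_i\le\lambda$ and
$$E\Big[\Big(\sum_{i\in T}a_i\Big)^2\,\Big|\,\mathbf X\Big]\le\sum_{i\in T}\lambda_i\quad\text{for all index sets }T.$$
Bounded functions of $O_i$ that are centred given $X_i$ form a $C$-orthogonal vector. Setting the coordinates in $J$ to zero preserves the property.

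**LEMMA 2.** *Let $a$ be $\lambda$-orthogonal. For every random partition into boxes that is independent of $X_0$, however it depends on $a$,*
$$E\Big[\Big(\sum_{i:X_i\in R(X_0)}a_i\Big)^2\,\mathbb 1\{P_X(R(X_0))\le2L^2/s\}\Big]\le\Lambda\lambda/h.$$
*Consequently, $E\langle\bar w,a\rangle^2\le4\Lambda h\lambda$. If $a$ has bounded entries determined by $\mathcal D$, then*
$$\langle W,a\rangle=O_P\big(\sqrt{\Lambda h\lambda}+B^{-1/2}\big). \tag{A.4}$$

**Proof:** Replace each coordinate by its rank. An interval of ranks is a disjoint union of at most $CL$ dyadic intervals. The observations in a box therefore form a disjoint union of at most $CL^p$ dyadic boxes. Distinct cells of a partition have distinct nonempty pieces. By Cauchy–Schwarz, simultaneously for all partitions,
$$\sum_R\Big(\sum_{X_i\in R}a_i\Big)^2\le CL^p\sum_{T\text{ dyadic}}\Big(\sum_{i\in T}a_i\Big)^2.$$
Each observation lies in at most $CL^p$ dyadic boxes. The right side thus has expectation at most $CL^{2p}N\lambda$. Multiplication by $2L^2/s$ proves the first claim.

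The second follows from $q_R/n_R\le2h$. Jensen's inequality and Lemma 1(c) then give (A.4). ∎

### A.2 Proof for Theorem 1

Put $V=\sum_i\bar W_i^2\sigma_i^2$. By Lemma 1(b), $V\ge h/\Lambda$ with probability tending to one.

*Step 1: Reduction to a few trees.* Draw $r=\lceil\Lambda^3\rceil$ auxiliary trees, and let $U$ be the union of their sets $J$. Define
$$W^\circ=\frac1r\sum_{b=1}^r\bar w^{\,b},\qquad \tilde W_i=W_i^\circ\,\mathbb 1\{i\notin U\},\qquad \tilde V=\sum_i\tilde W_i^2\sigma_i^2.$$
Conditional independence of the trees and Lemmas 1 and 2 give
$$E\langle W^\circ-\bar W,\xi\rangle^2\le C\Lambda h/r,\qquad E\|W^\circ-\bar W\|_2^2\le2h/r.$$
Since $|U|\le rs$, the vector $(\xi_i\mathbb 1\{i\in U\})_i$ is $Crh$-orthogonal. The same lemmas give
$$E\langle W^\circ-\tilde W,\xi\rangle^2\le C\Lambda rh^2,\qquad E\|W^\circ-\tilde W\|_2^2\le2h\cdot rs\cdot4L^2/N.$$
All four bounds are $o(h/\Lambda)$. Hence $\langle\tilde W-\bar W,\xi\rangle$ and $\tilde V^{1/2}-V^{1/2}$ are negligible.

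Let $\Gamma=\{x:\tilde V(x)\ge h/(2\Lambda)\}$, so that $P(X_0\in\Gamma)\to1$. Set $\tilde t=\langle\tilde W,\xi\rangle/\tilde V^{1/2}$ on $\Gamma$, and $\tilde t=0$ elsewhere.

*Step 2: Counting the possible trees.* Let $\mathcal F$ be generated by all sample covariates, the sets $J$ and seeds of the auxiliary trees, and $(O_i)_{i\in U}$. Given $\mathcal F$, the honest rule of each auxiliary tree is fixed. The variables $(\xi_i)_{i\notin U}$ remain independent and centred, with variances $\sigma_i^2$.

Let $k=\lceil rLs/\Lambda^9\rceil$. By (ii) and Markov's inequality, with probability at least $1-1/L$ no auxiliary tree has more than $k$ dishonest nodes.

A tree with at most $s$ leaves has fewer than $2s$ nodes. It can be reconstructed from the honest rule, the positions of its dishonest nodes in depth-first order, and the decisions at those nodes. There are thus at most
$$\{1+2s(pN^2+1)\}^k\le N^{4k}$$
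possibilities. Retain those satisfying (A.3), and add the void tree. With probability at least $1-1/L$, the realized $r$-tuple belongs to the resulting $\mathcal F$-measurable family $\mathcal T$, and
$$\log|\mathcal T|\le5rkL\le CL^2s/\Lambda^3. \tag{A.5}$$

*Step 3: Concentration across covariate values.* Fix a member of $\mathcal T$. Its $\tilde W$, $\tilde V$ and $\Gamma$ are $\mathcal F$-measurable, and its weights obey Lemma 1(a). For a convex 1-Lipschitz function $\varphi$, put
$$F(\xi)=\int_{A_N\cap\Gamma}\{\varphi(\tilde t(x))-E\varphi(\mathcal N)\}\,dP_X(x).$$
On $\Gamma$, the normal approximation error is at most $C\max_i\tilde W_i/\tilde V^{1/2}$. Therefore
$$|E(F\mid\mathcal F)|\le C\sqrt{h\Lambda}.$$

The function $F$ is convex in $(\xi_i)_{i\notin U}$. By Lemma 1(a),
$$|F(\xi)-F(\xi')|\le\sqrt{\frac{2\Lambda}h}\,\frac{4L^2}N\,\|\xi-\xi'\|_1\le\frac\Lambda{\sqrt s}\,\|\xi-\xi'\|_2.$$
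Convex concentration now gives
$$P\big(|F-E(F\mid\mathcal F)|>1/L\ \big|\ \mathcal F\big)\le C\exp\Big(-\frac{s}{CL^2\Lambda^2}\Big).$$
Because $L^4=o(\Lambda)$, this exponent dominates (A.5). A union bound yields $\max_{\mathcal T}|F|\to0$ in probability. In particular, $F\to0$ for the realized tuple, regardless of how it was selected.

Every ramp is a linear combination of two convex 1-Lipschitz functions. Since ramps are bounded, the restriction to $\Gamma$ can then be removed. Thus $\tilde t$ satisfies (A.1). By Step 1, so does $\langle\bar W,\xi\rangle/V^{1/2}$.

*Step 4: Studentization.* For two conditionally independent trees,
$$\sum_i\bar W_i^2(\xi_i^2-\sigma_i^2)=E\Big[\sum_i\bar w_i\bar w_i'(\xi_i^2-\sigma_i^2)\,\Big|\,\mathcal D,X_0\Big].$$
The intersections of their leaves form a partition into boxes. Outside $J\cup J'$, the product $\bar w_i\bar w_i'$ is constant on the cell of $X_0$ and at most $4h^2$. By Lemma 2, the display has second moment at most $C\Lambda h^3$. It is therefore $o_P(V)$.

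Finally, Lemma 1(c) and (iii) show that $\langle W-\bar W,\xi\rangle$ and $\|(W-\bar W)\circ\xi\|_2$ are negligible. Hence
$$\|W\circ\xi\|_2^2/V\overset p\longrightarrow1,\qquad \|\bar W\circ\xi\|_2^2/V\overset p\longrightarrow1, \tag{A.6}$$
and $t$ satisfies (A.1). ∎

### A.3 Proofs for Theorem 2

We work throughout with the more general trees of part (c), and put $m=L^{c+2}$. Lemma 3 controls the effect of centring on the scores. Lemmas 4 and 5 verify the conditions of Theorem 1.

**LEMMA 3.** *Let $\zeta_i=\zeta(O_i)$ be bounded, with $E(\zeta_i\mid X_i)=0$. Under Assumption 2, $(\zeta_i\Delta_i^\mu)_i$ is $CL(\delta_\mu^2+N^{-1})$-orthogonal. The same holds with $e$ in place of $\mu$.*

**Proof:** Drop the superscript and condition on $\mathbf X$. Under cross-fitting, the terms within a fold are uncorrelated. Cauchy–Schwarz over the $K$ folds proves the claim.

For out-of-bag predictions, condition also on the bags $G_b$ and their seeds. Let $\Delta_i=\sum_A\Delta_{i,A}$ be the Hoeffding decomposition with respect to the conditionally independent observations. Only sets $A\not\ni i$ occur. The product $\zeta_i\Delta_{i,A}$ is a Hoeffding component indexed by $A\cup\{i\}$. By orthogonality,
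$$E\Big(\sum_{i\in T}\zeta_i\Delta_i\Big)^2=\sum_AE\Big(\sum_{i\in A\cap T}\zeta_i\Delta_{i,A\setminus i}\Big)^2.$$
Fix an integer $\ell\ge1$. By Cauchy–Schwarz, the sets with $|A|\le\ell$, together with all remaining diagonal terms, contribute at most $C\ell\sum_{i\in T}E\Delta_i^2$.

Let $f_{b,i,A}$ be the conditional $L^2$ norm of the $A$-component of fit $b$, evaluated at $X_i$. It depends only on $\mathbf X$, bag $b$ and its seed. It vanishes unless $A\subset G_b$, and $\sum_Af_{b,i,A}^2\le C$. The averaging weights are at most one, so the remaining terms for a pair $i\ne j$ are bounded by
$$C\sum_{b:\,i\notin G_b}\ \sum_{b':\,j\notin G_{b'}}\ \sum_{A\ni i,j,\ |A|>\ell}f_{b,i,A\setminus i}\,f_{b',j,A\setminus j}.$$
A nonzero product requires $j\in G_b$, and hence $b\ne b'$. Each product is at most
$$f_{b,i,A\setminus i}^2\,\mathbb 1\{A\setminus j\subset G_{b'}\}+f_{b',j,A\setminus j}^2\,\mathbb 1\{A\setminus i\subset G_b\}.$$
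Now average over the bags and seeds. By their independence, the pair $(i,j)$ contributes at most $N^{O(1)}\varrho^\ell$. This is at most $N^{-2}$ when $\ell$ is a sufficiently large multiple of $L$. Summing over pairs proves the claim. ∎

**LEMMA 4.** *On the event (A.2), the tree has at most $s$ leaves, each with at most $L^2$ observations from $J$. Let $R_m(x)$ be the first node on the path of $x$ with $|S|\le m$. On the same event, uniformly in $x$,*
$$E\big[\operatorname{diam}(R_m(x))^2\mid\mathcal D,J\big]\le s^{-\kappa+o(1)}.$$

**Proof:** Each leaf contains an observation from $J$. By (A.2) and overlap, a median split of a node with more than $L^2$ observations is admissible on every axis. Such a node is therefore not a leaf.

Let $j_0=\lfloor\log(s/m)/\log(1/\alpha)\rfloor$. Nodes at depth less than $j_0$ contain more than $m$ observations. By (A.2), each of their children has at least a share $\alpha-o(1)$ of the parent's mass, and hence at least a share $\alpha_0-o(1)$ of its volume. The side that is split is therefore multiplied by at most $1-\alpha_0+o(1)$.

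Given the path so far, each axis is split with probability at least $\pi$. At depth $j_0$, the expected squared length of each side is thus at most
$$\{1-\pi\alpha_0(2-\alpha_0)+o(1)\}^{j_0}\le s^{-\kappa+o(1)}.$$
The node at that depth contains $R_m(x)$. ∎

**LEMMA 5.** *Consider the honest rule that applies criterion (3) to $(D_i,\,Y_i-\mu(X_i))_{i\in J}$, with the same candidate axes, admissibility conditions and tie-breaking. Relative to this rule, the expected number of dishonest nodes is $o(s/L^c)$.*

**Proof:** Let $\eta=N^{-g}$, where $g>0$ is chosen below. Failure of (A.2) contributes $O(sN^{-10})$ to the expectation, so we count nodes on that event. Admissibility bounds the depth of the tree by $CL$.

*Step 1: Large nodes.* Nodes at the same depth are disjoint. Hence at most $CLs/m=o(s/L^c)$ nodes have $|S|>m$.

*Step 2: Small nodes with inaccurate residuals.* Call $i\in J$ *bad* if $|\Delta_i^e|>\eta$, or $|\Delta_i^\mu|>\eta$, or $e$ varies by more than $\eta$ on $R_m(X_i)$.

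The set $J$ is independent of $\mathcal D$. The first two causes therefore produce at most $s(\delta_e^2+\delta_\mu^2)/\eta^2$ bad observations in expectation. The third is controlled by Lemma 4, Hölder continuity and Markov's inequality. For $g$ sufficiently small, the expected number of bad observations is $O(sN^{-g})$. Each belongs to at most $CL$ nodes, so these nodes contribute $o(s/L^c)$.

*Step 3: Perturbation of the criterion.* Consider a node with $n=|S|\le m$ and no bad observation. The tree and the honest rule have the same admissible splits. If there are none on the candidate axes, both stop.

Otherwise, since $\sum_S\rho_i=0$, criterion (3) for a split $\omega$ equals $Z_\omega^2$, where
$$Z_\omega=\sqrt{\frac n{|S_1||S_2|}}\ \sum_{S_1}\rho_i.$$
Mark the quantities of the honest rule by the superscript 0. The centring within the node removes constants, so
$$\|d-d^0\|_2\le2\eta\sqrt n,\qquad \|y-y^0\|_2\le\eta\sqrt n.$$
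Both treatment groups are present, which gives $\|d^0\|_2^2\ge1/2$. The orthogonal projections $\Pi$ and $\Pi^0$ onto $d$ and $d^0$ thus differ by at most $C\eta\sqrt n$ in operator norm.

We have $\rho=d\circ(y-\Pi y)$, and $d$ and $y$ have norm at most $C\sqrt n$. Cauchy–Schwarz therefore gives a constant $C_1$ such that
$$|Z_\omega-Z_\omega^0|\le C_1\eta m^2\quad\text{for all }\omega. \tag{A.7}$$

Call a set $S\subset J$ *fragile* if two of its admissible splits induce different unordered partitions and satisfy
$$\big||Z_\omega^0|-|Z_{\omega'}^0|\big|\le2C_1\eta m^2.$$
Splits that induce the same partition are tied under both criteria, and these ties are broken identically. By (A.7), the node under consideration can be dishonest only if $S$ is fragile.

*Step 4: A given set is rarely fragile.* Condition on $J$ and all covariates and treatments. Fix $S\subset J$ with $n=|S|\le m$. Regression on a constant and $D$ subtracts the treatment group means. Hence
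$$Z_\omega^0=\sum_{i\in S}g_{\omega,i}\{Y_i-\mu(X_i)\},\qquad g_{\omega,i}=\sqrt{\frac n{|S_1||S_2|}}\ d_i^0\,\big(\mathbb 1\{i\in S_1\}-\chi_i\big),$$
where $\chi_i$ is the share of $i$'s treatment group in $S$ that goes to $S_1$.

For an admissible split, $\chi_i\in[1/n,1-1/n]$ and $|d_i^0|\ge1/n$. Thus $|g_{\omega,i}|\ge m^{-3}$. The sign of $g_{\omega,i}$ is that of $d_i^0$ on $S_1$, and the opposite on $S_2$.

If two splits induce different unordered partitions, some observation goes to the same side under both, and some observation goes to opposite sides. Each of $g_\omega+g_{\omega'}$ and $g_\omega-g_{\omega'}$ therefore has a coordinate of absolute value at least $m^{-3}$. By Assumption 1(c), both $Z_\omega^0+Z_{\omega'}^0$ and $Z_\omega^0-Z_{\omega'}^0$ have conditional densities bounded by $Cm^3$. There are at most $(pm)^2$ pairs of splits, so $S$ is fragile with conditional probability at most $C\eta m^7$.

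*Step 5: There are few sets to choose from.* The earlier splits may steer the tree towards fragile sets. We therefore count all sets that could occur.

By (A.2), a box with at most $m$ observations from $J$ has mass at most $2m/s$. If it contains $X_i$, it lies in $\mathcal H(X_i,2m/(c_-s))$. By the volume bound in Lemma 1 and Chernoff's inequality, with probability $1-O(N^{-10})$ each of these regions, for $i\in J$, contains at most $mL^p$ observations from $J$.

A subset cut out by a box is determined by its bounding box, and hence by $2p$ of its members. At most $s(mL^p)^{2p}$ sets of size at most $m$ can therefore occur. This family depends only on $J$ and the covariates. By Step 4, its expected number of fragile members, on the event just described, is at most
$$Cs(mL^p)^{2p}\eta m^7=o(s/L^c).$$
Distinct nodes have distinct sets $S$, which completes the count. ∎

**Proof of Theorem 2:** Put $\xi_i=v_i\varepsilon_i$. It is bounded and centred given $X_i$. Its conditional variance is bounded away from zero by overlap and the density bound on $Y$. By Lemmas 4 and 5, Theorem 1 applies. It remains to compare the feasible statistics with its $t$.

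*Step 1: Expansion of the estimator.* Lemma 1(a) gives, for every $a$ determined by $\mathcal D$,
$$E\sum_iW_i|a_i|=E\sum_i\bar W_i|a_i|\le\frac{4L^2}N\sum_iE|a_i|. \tag{A.8}$$
By Lemma 1(b) and (c), $\|W\|_1\ge1/(9L)$ with probability tending to one. Also, $\theta_W$ is bounded.

Write $\theta_i=\theta(X_i)$. By (1),
$$u_i:=\tilde Y_i-\theta_W\tilde D_i=\varepsilon_i+v_i(\theta_i-\theta_W)-\Delta_i^\mu+\theta_W\Delta_i^e,$$
and
$$\hat Q(\hat\theta-\theta_W)=\sum_iW_i\tilde D_iu_i-\frac{\langle W,\tilde D\rangle\langle W,u\rangle}{\|W\|_1}. \tag{A.9}$$
Since $\sum_iW_iv_i^2(\theta_i-\theta_W)=0$, the first term equals
$$\langle W,\xi\rangle-\sum_iW_i\big\{v_i\Delta_i^\mu+(\varepsilon_i+v_i\theta_i-2\theta_Wv_i)\Delta_i^e\big\}+\sum_iW_i\Delta_i^e(\Delta_i^\mu-\theta_W\Delta_i^e).$$
After taking $\theta_W$ outside the sums, the middle term is negligible by Lemma 3 and (A.4). The last term is negligible by (A.8), Cauchy–Schwarz and (2).

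Equations (A.4) and (A.8) also give
$$\langle W,\tilde D\rangle=O_P(\sqrt{\Lambda h}+L^2\delta_e),\qquad \langle W,u\rangle=O_P\big(\sqrt{\Lambda h}+L^2(\delta_e+\delta_\mu)\big).$$
By (2), the second term of (A.9) is negligible. Therefore
$$\hat Q(\hat\theta-\theta_W)=\langle W,\xi\rangle+o_P(\sqrt{h/\Lambda}). \tag{A.10}$$

The same bounds show that $\bar D$ and $\bar Y$ are small. They also show that $\hat Q$ and $\sum_iW_iv_i^2$ differ from $\sum_iW_ie(X_i)\{1-e(X_i)\}$ by small amounts. Both thus lie between $1/(CL)$ and $C$ with probability tending to one. Consequently, $\hat\theta-\theta_W$ is small. Lemma 4 and Lipschitz continuity give
$$\theta_W-\theta(X_0)=O_P(s^{-\kappa/2+o(1)}). \tag{A.11}$$

*Step 2: Weights-based variance.* With probability tending to one, $\hat\theta$ and all $\hat\psi_i$ are bounded by a constant. We work on this event, on which
$$|\hat\psi_i-\xi_i|\le C\big(|\Delta_i^e|+|\Delta_i^\mu|+\|X_i-X_0\|+|\bar D|+|\bar Y|+|\hat\theta-\theta(X_0)|\big).$$
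By (A.8), Lemma 4 and Step 1,
$$\sum_i\bar W_i|\hat\psi_i-\xi_i|\quad\text{is small.} \tag{A.12}$$
Since $\bar W_i\le2h$, the norm $\|\bar W\circ(\hat\psi-\xi)\|_2$ is negligible. So is $\|(W-\bar W)\circ\hat\psi\|_2$, by Lemma 1(c). Together with (A.6), this shows that $\hat V_w/V$ and $\|\bar W\circ\hat\psi\|_2^2/V$ converge to one in probability.

*Step 3: Jackknife variance.* For the further tree, let $\bar\psi$ be the mean of $\hat\psi_i$ over the $n_R$ observations outside $J$ in $R=R(X_0)$. Trees that are void or have $n_R=0$ contribute zero. Decompose $\Psi=\Psi_1+\Psi_2$, where
$$\Psi_1=\bar\psi\,\|w\|_1,\qquad \Psi_2=\sum_iw_i(\hat\psi_i-\bar\psi).$$
We have
$$E_*\Psi_1^2=E_*(q_R\bar\psi^2)\le C\,E_*|\langle\bar w,\hat\psi\rangle|,$$
which is small by Lemma 2 and (A.12). The covariance matrix of the indicators $\mathbb 1\{i\in J\cup I\}$ has operator norm at most $Ch$. The vector of their covariances with $\Psi_1$ therefore has negligible norm.

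Now condition on $J$ and the seed, and put $h'=s/(N-s)$. By symmetry, $\Psi_2$ has mean zero. The product $\Psi_2\mathbb 1\{i\in J\cup I\}$ also has mean zero unless $i\notin J$ and $X_i\in R$.

For such an $i$ and $n_R\ge2$, the weights sum to one whenever $i\in I$. The mean of the product is therefore
$$(\hat\psi_i-\bar\psi)\Big(\bar w_i-\frac{h'-\bar w_i}{n_R-1}\Big).$$
For $n_R=1$, it is zero and $\hat\psi_i=\bar\psi$. In both cases, the vector of these means differs from $\bar w\circ\hat\psi$ by a vector of squared norm at most $C(hq_R\bar\psi^2+h^2)$.

Average over $J$ and the seed, and apply Jensen's inequality. This shows that $\hat V_{IJ}^{1/2}-\|\bar W\circ\hat\psi\|_2$ is negligible. Hence $\hat V_{IJ}/V\to1$ in probability.

*Step 4: Half-sampling variance.* We use the Hoeffding decomposition for sampling without replacement (Bloznelis & Götze, 2001). A function of a uniformly random $n$-subset of $N$ units is an orthogonal sum of degenerate U-statistics. The sum of a degenerate kernel of degree $j$ over all $j$-subsets of the sample has variance $\binom nj\binom{N-n}j/\binom{N-j}j$ times that of the kernel.

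Apply this to $E_*(\Psi\mid J\cup I)$, with $n=2s$. Averaging over the subsets of $H$ turns the component of degree $j$ into $\binom{2s}j/\binom{N/2}j$ times the corresponding sum over $H$. With $\tau=2h$, its variance is therefore multiplied by
$$\binom{2s}j\Big/\binom{N-2s}j\le\Big(\frac\tau{1-\tau}\Big)^j,$$
with equality for $j=1$. The linear component has variance $\hat V_{IJ}(N-1)/\{N\tau(1-\tau)\}$. Since $\Psi$ is bounded,
$$\hat V_{HS}=\frac{N-1}{N(1-\tau)^2}\,\hat V_{IJ}+O(h^2).$$
Thus $\hat V_{HS}/V\to1$ in probability.

*Step 5: Conclusion.* By (A.6), (A.10) and Steps 2–4, each statistic in (a) equals $t+o_P(1)$. This proves (a).

With probability tending to one, $\widehat{se}\ge\sqrt{h/\Lambda}/C$. If $\beta\kappa>1-\beta$, the bias (A.11) is thus $o_P(\widehat{se})$. This proves (b). All steps allowed the splits in (c). ∎

### A.4 Proof for Proposition 1

Let $n_0\sim s/L^{3/2}$ be an odd integer. Every tree first divides $[0,1]$ into $n_0$ equal intervals. Condition (i) holds by (A.2), also after one further split of each interval.

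Within an interval, consider the two splits at one third and at two thirds of its length. Choose the one that gives the leaf containing the middle third the larger full-sample sum of $\xi_i$. Doing this in the central interval requires one dishonest node. Doing it in every interval requires $n_0$.

The partition does not depend on $J$. By symmetry, the forest weights are therefore constant on each leaf. The expected number of observations in each third diverges. For $x$ in a middle third treated in this way, the central limit theorem gives
$$t(x)\overset d\longrightarrow\frac{\max(\mathcal N_1+\mathcal N_2,\ \mathcal N_2+\mathcal N_3)}{\sqrt2},$$
where the $\mathcal N_j$ are independent standard normal variables. The distribution of $t(x)$ is the same for all such $x$. The two sums have correlation $1/2$, so the limit is nonpositive with probability $1/3$.

The point $1/2$ lies in the middle third of the central interval, which proves (a). Taking $A_N$ to be the union of all middle thirds proves (b).

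For (c), put $\hat\mu_i=0$ and $\hat e_i=1/2+2^{-N}z_i$. Here $z_i\in[0,1]$ is the value of a Borel injection applied to the indexed data outside the fold of $i$, and the folds are balanced. These are cross-fitted predictions with errors at most $2^{-N}$.

The sign of $\tilde D_i$ reveals $D_i$, and its value then reveals $z_i$. Except with exponentially small probability in $s$, the set $J$ meets two folds. Its residuals then determine the full sample, so a rule that reads only these residuals can build the partition of (b).

For $x$ in a middle third, the studentized estimator is then, up to $o_P(1)$, the robust $t$-statistic from regressing $Y$ on a constant and $D$ within one of two fixed intervals. On each of these intervals, that statistic equals $\sum\xi_i/(\sum\xi_i^2)^{1/2}+o_P(1)$. The limit is therefore the same as in (b). ∎
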